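# Combinatorial Group Testing with Informed Selfish Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In Combinatorial Group Testing with selfish agents, each of $k$ active agents out of $n$ chooses in every round whether to join the query, and wants its own id revealed early. Chionas, Kowalski and Krysta designed equilibria with revealing time $O(k\log(2n/k))$. Their solution concept relies on the agents' ignorance: a deviation is deterred if it backfires for some hidden set. We ask how fast an equilibrium can be if the hidden set may leak to the agents, so that no deviation may help for any hidden set.

The answer depends on what counts as being revealed. Fix $k$. If an id may be inferred from the feedback, the optimal time is $\Theta(n)$. If every agent has to appear alone in a query, as in contention resolution, it is $\Theta(n^{k-2})$ for known $k\ge4$, and $\Theta(n^{k-1})$ if larger hidden sets are also possible. For $k=2$ it is exactly $n$. For $k=3$ it is superlinear but only $n^{1+o(1)}$, through an equilibrium built from Behrend-type spheres.

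## 1 Introduction

*Combinatorial Group Testing (CGT)* goes back to Dorfman [1943]. A hidden set $K$ of $k$ elements in a universe of size $n$ has to be found by queries, each returning limited information about its intersection with $K$. In the closely related *contention resolution (CR)* problem, every element of $K$ must at some point be the only element of $K$ in the query. Tree algorithms solve both in $O(k\log(2n/k))$ rounds, see Capetanakis [1979].

Chionas et al. [2023b] made the elements selfish and showed that, for known $k$, this time is attained by an *Adversarial Equilibrium (AE)*. In an AE, a deviation that helps an agent for one hidden set hurts it for another. This threat means nothing to an agent who has found out who else is active, as a network station or a block proposer might. We therefore study algorithms that *work when the agents know nothing about $K$ and remain equilibria whatever they learn about it*. These are the *ex post equilibria (EPE)* of the game.

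**Closest related work and their relevance.** AE was defined by Chionas et al. [2023a] for non-adaptive CR, and extended to adaptive CGT by Chionas et al. [2023b], whose model we use. For unknown $k$, the latter paper gives an exhaustive algorithm `BB_GR` with time $O(n^{k-1})$. It also suggests weakening the risk aversion in the definition of AE, and EPE can be read as removing it entirely. Fiat et al. [2007] and Christodoulou et al. [2016] study randomized Nash equilibria for CR, and Bolouki et al. [2017] a Bayesian testing game. Ex post equilibrium is standard in mechanism design, cf. Bergemann and Morris [2005], but we know of no earlier bounds on it for CGT or CR.

Our algorithm for CR uses the spheres of Behrend [1946], whose construction Ruzsa and Szemerédi [1978] applied to induced matchings. We use them in the way of Alon et al. [2012], who built on Fox and Loh [2012]; see Alon and Shraibman [2020] for hypergraphs. For $k=3$, our schedule partitions the complete graph into matchings, each of which spans no later edge. Apart from the matchings having unequal sizes, this is the ordered Ruzsa–Szemerédi condition of Behnezhad and Ghafari [2024]. Birk et al. [1993] used induced matchings to avoid interference on directional channels. Here they arise from incentives.

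**Technical contributions.** Table 1 lists our results. *Direct* revealing is the goal in CR, and revealing *by inference* is the goal in CGT.

| Revealing | Size of the hidden set | Lower bound | Upper bound |
|---|---|---|---|
| direct | known $k=2$ | $n$, Thm. 3.1 | $n$, Thm. 3.2 |
| direct | known $k=3$ | $\Omega(n\log n)$, Thm. 3.1 | $n\,2^{O(\sqrt{\log n})}$, Thm. 3.2 |
| direct | known $k\ge4$ | $\Omega(n^{k-2})$, Thm. 3.1 | $O(n^{k-2})$, Thm. 3.2 |
| direct | unknown $k<k'$ | $\Omega(n^{k-1})$, Thm. 4.1 | $O(n^{k-1})$, Thm. 4.1 |
| by inference | known $k$, or unknown $k\le k'$ | $(n-k)/2$, Thm. 5.1 | $O(n)$, Thm. 5.2 |

Table 1: Optimal maximum revealing time of an EPE. The size $k$ and its known upper bound $k'$ are fixed. Logarithms are to base 2.

The lower bounds for direct revealing come from impersonation. An agent can run another agent's strategy until it is selected, so its revealing time can depend only on the *other* active agents. Revealing times thus form a proper colouring of the $(k-1)$-sets, and this forces many queries to omit fewer than $k$ agents. For the upper bound we construct such a colouring with few colours and let the first selected agent enforce it.

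Under inference, an impersonator gets the wrong id revealed, and linear time is possible for every fixed $k$. So CGT and CR, which share their fast algorithms under AE, differ by a factor of order $n^{k-3}$ for informed agents and fixed $k\geq4$.

## 2 The Model and the Preliminaries

The agents are $[n]=\{0,\dots,n-1\}$. We write $S+i$ and $S-i$ for adding and removing an element. A *configuration* is a possible set $K$ of active agents. If the size is known, the configurations are all sets of size $k$, where $2\le k<n$. If it is unknown, they are all sets of size between $2$ and a known bound $k'$.

In each round, every active agent is present or absent. All agents then receive the feedback: $\emptyset$ if nobody is present, the id $i$ if only $i$ is present ($i$ is *selected*), and $\perp$ (a *collision*) otherwise. A deterministic *algorithm* assigns a query $Q(\phi)\subseteq[n]$ to every feedback history $\phi$. An *honest* active agent is present exactly when it belongs to the query. As in `BB_GR`, queries may contain agents that have already been revealed.

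**Compatibility and revealing.** A configuration is *compatible* with $\phi$ if its honest execution begins with $\phi$. A history is *valid* if some configuration is compatible with it. We consider two payoffs.

- Under *direct revealing*, an agent is revealed when it is selected.
- Under *revealing by inference*, an agent is revealed when it is selected, or when the history is valid and all compatible configurations contain it.

On honest executions with known $k$, the second is the notion of Chionas et al. [2023b]. A deviator may profit from forging a valid history, but nothing is inferred from an invalid one.

Let $T_i(K)$ be the first round in which $i$ is revealed in the honest execution on $K$. We require it to be finite. The *maximum revealing time* is the largest $T_i(K)$.

### 2.1 Informed agents

**Definition 1.** *An algorithm is an* ex post equilibrium (EPE) *if for every configuration $K$ and every $i\in K$, no strategy of $i$ gets it revealed before round $T_i(K)$ when the agents of $K-i$ are honest. An EPE for unknown size is called* universal.

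This is the AE condition for an agent who is told $K$, and every EPE is an AE. Equivalently, an EPE is a Bayes–Nash equilibrium for every prior on configurations. Honest strategies still use only the agent's id and the feedback, because the designer cannot count on a leak.

### 2.2 Preliminaries

**Silent sets.** The *silent set* of round $t$ is $C_t=[n]\setminus Q(\perp^{t-1})$. The honest execution on $K$ consists of collisions until round
$$t(K)=\min\{t:\ |K\setminus C_t|\le1\}.$$

**Guards and grim trigger.** An *idle round* has query $[n]$, so its feedback is $\perp$ in every valid history. The *grim trigger*, a punishment also used by Fiat et al. [2007] and Chionas et al. [2023a,b], makes all further rounds idle.

A selected agent $y$ can be appointed the *guard*. A *guarded test* on a set $Z$ is the query $Z+y$. It is *negative* if the feedback is $y$, and *positive* otherwise. If the guard is honest, no other agent can be selected in a guarded test.

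## 3 Direct revealing with known size $k$

### 3.1 Equilibria characteristics and lower bounds

Fix an EPE for direct revealing and size $k$, with maximum revealing time $T$. Call two $(k-1)$-sets *adjacent* if their union has size $k$.

**Lemma 1.** *For every configuration $K$, we have $t(K)\le T$ and $|K\setminus C_{t(K)}|=1$.*

*Proof.* Nobody is selected before round $t(K)$, so $t(K)\le T$. If $K\subseteq C_{t(K)}$, nobody is selected in that round either, and any agent of $K$ gains by joining its query. $\square$

The next lemma is an instance of the taxation principle, cf. Rochet [1985].

**Lemma 2.** *There is a function $f$ from the $(k-1)$-sets to $\{1,\dots,T\}$ such that:*

*(a) $T_i(K)=f(K-i)$ for every configuration $K$ and $i\in K$;*

*(b) adjacent sets have different values of $f$;*

*(c) if $S\subseteq C_t$ and $t(S+i)\ge t$ for some $i\notin S$, then $f(S)=t$.*

*Proof.* Let $|S|=k-1$ and $i,j\notin S$. In configuration $S+i$, let $i$ be present exactly when $j$ belongs to the query. The feedback agrees with the honest execution on $S+j$ until round $T_j(S+j)$, in which $i$ is selected. Hence $T_i(S+i)\le T_j(S+j)$. Equality holds by symmetry, which gives (a).

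For (b), the values $f(K-i)$ and $f(K-j)$ are rounds of one execution in which different agents are selected. In (c) we have $t(S+i)=t$. By Lemma 1 the first selection occurs in this round, and it is the selection of $i$. $\square$

**Lemma 3.** *Let $k\ge3$, let $K$ be a configuration, and let $t$ be the first round with $|K\cap C_t|\ge k-2$. Then $|C_t|\le k-1$.*

*Proof.* Since $t\le t(K)$, Lemma 1 gives an agent $i\in K\setminus C_t$. Choose $R\subseteq K\cap C_t$ of size $k-2$. Every earlier silent set contains at most $k-3$ agents of $K$, so it misses at least two agents of $R+i$. Thus $t(R+x+i)\ge t$ for every $x\in C_t\setminus R$, and $f(R+x)=t$ by Lemma 2(c). By Lemma 2(b), there is at most one such $x$. $\square$

**Theorem 3.1.** *Every EPE for direct revealing has $T\ge n$ if $k=2$, and $T\ge\frac14n\ln n-O(n)$ if $k=3$. For every $k\ge3$,*
$$T\ \ge\ \frac{2}{k(k-1)^2}\binom n{k-2}.$$

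*Proof.* For $k=2$, the $n$ singletons are pairwise adjacent, and Lemma 2(b) applies.

Let $k\ge3$. By Lemma 3, every configuration contains a $(k-2)$-subset of a set $C_t$ with $t\le T$ and $|C_t|\le k-1$. There are at most $(k-1)T$ such subsets, and each lies in $\binom{n-k+2}2$ configurations. The displayed bound follows from $\binom nk\binom k2=\binom n{k-2}\binom{n-k+2}2$.

Now let $k=3$. Let $H_t$ be the graph on $[n]$ formed by the pairs contained in one of $C_1,\dots,C_t$. An edge is *born* in the round in which it first appears. A vertex is *heavy* at time $t$ if its degree in $H_t$ is at least $n/2-1$, and *light* otherwise.

Two non-adjacent light vertices have a common non-neighbour, with which they form an independent triple. This has two consequences. First, by Lemma 2(c),
$$\text{if } uv \text{ is born in round } t \text{ and } u,v \text{ are light at time } t-1, \text{ then } f(\{u,v\})=t. \tag{1}$$
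Second, $H_T$ has no independent triple by Lemma 1. So its light vertices form a clique, and there are fewer than $n/2$ of them.

Hence there is a first time $t_0\le T$ with at least $n/4$ heavy vertices. Let $U$ be the set of vertices that are light at time $t_0-1$. Fewer than $n/4$ vertices lie outside $U$.

Take a vertex $v$ that is heavy at time $t_0$. At the time it becomes heavy, it has at least $n/4-1$ neighbours $u_1,u_2,\dots$ in $U$. List them in the order of the birth rounds $s_j$ of the edges $vu_j$. By (1), $f(\{v,u_j\})=s_j$, so $s_1<s_2<\cdots$ by Lemma 2(b). All members of $C_{s_j}-v$ are neighbours of $v$ in $H_{s_j}$, and therefore $|C_{s_j}\cap U|\le j+1$.

Let each ordered pair $(v,u_j)$ pay $1/(j+1)$ to round $s_j$. Every payment to a round $s$ is at most $1/|C_s\cap U|$. By Lemma 2(b), each $u\in C_s\cap U$ is the second entry of at most one pair paying to $s$. So each round receives at most 1, and
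$$T\ \ge\ \frac n4\sum_{1\le j\le n/4-1}\frac1{j+1}\ =\ \frac n4\ln n-O(n).\qquad\square$$

### 3.2 Equilibrium algorithm

A simple EPE queries the complements of all $(k-1)$-sets in a fixed order. Agent $i$ is selected in the round that omits $K-i$, and cannot be selected in any other. This takes $\binom n{k-1}$ rounds, which settles $k=2$. No non-adaptive EPE is faster, since by Lemma 2(a) its query in round $f(S)$ must be $[n]\setminus S$.

For $k\ge3$, we save time by letting one silent set serve many $(k-1)$-sets. Put $r=k-1$ and $d=\min\{r,3\}$.

**Boxes.** The *cells of level $\ell$* are the non-empty sets $[j2^\ell,(j+1)2^\ell)\cap[n]$. Two of them are *siblings* if they lie in one cell of level $\ell+1$. The *level* of an $r$-set is the largest $\ell$ for which its elements lie in distinct cells of level $\ell$. It satisfies $2^\ell<n$.

A *box* of level $\ell$ consists of distinct cells $V_1,\dots,V_d$ of that level, with $V_1,V_2$ siblings, and a set $F$ of $r-d$ agents lying in distinct other cells of that level. Its *transversals* are the sets $F\cup\{x_1,\dots,x_d\}$ with $x_j\in V_j$. Every $r$-set of level $\ell$ is a transversal of some box of level $\ell$. The number of such boxes is at most $(2n/2^\ell)^{d-1}\binom n{r-d}$.

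**Spheres.** Fix a box of level $\ell$ and put $D=\lfloor\sqrt\ell\rfloor+1$. Since $D^2\ge\ell$, we can assign points $v(x)\in\{0,\dots,2^D-1\}^D$ to agents, injectively on each $V_j$. The *signature* of a transversal is $(z,\rho_1,\dots,\rho_d)$, where
$$z=\sum_{j=1}^d v(x_j),\qquad \rho_j=\|d\,v(x_j)-z\|_2^2 .$$
Its *weight* is $\sum_j\rho_j$. At most $(3\cdot2^D)^D(9D\,4^D)^3=2^{\ell+O(D)}$ signatures occur. For each of them, form the set
$$A=F\cup\bigcup_{j=1}^d\{x\in V_j:\ \|d\,v(x)-z\|_2^2=\rho_j\}.$$

List all these sets as $A_1,A_2,\dots,A_N$: by increasing level, box by box within a level, and by non-decreasing weight within a box. A transversal lies in the set of its own signature. So every $r$-set $S$ has an *index* $\gamma(S)=\min\{e:S\subseteq A_e\}$.

**Lemma 4.** *An $r$-set of index $e$ is a transversal of the box of $A_e$. Adjacent $r$-sets have different indices.*

*Proof.* An $r$-subset of $A_e$ that is not a transversal has two elements in one cell $V_j$. It therefore has a smaller level, and a smaller index.

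Let $(z,\rho_1,\dots,\rho_d)$ be the signature defining $A_e$. Consider a transversal contained in $A_e$, and put $z'=\sum_jv(x_j)$. Since $\sum_j(d\,v(x_j)-z')=0$,
$$\sum_j\rho_j=\sum_j\|d\,v(x_j)-z'\|_2^2+d\,\|z'-z\|_2^2 .$$
If $z'\ne z$, the transversal's own signature has smaller weight, so its index is below $e$. Thus all transversals of index $e$ have sum $z$. Two adjacent transversals differ in exactly one $x_j$, so their sums differ. $\square$

**The algorithm.** Time is divided into *epochs*. Epoch $e$ has $d\ell+2$ rounds, where $\ell$ is the level of the box of $A_e$. Let $\tau(S)$ be the first round of epoch $\gamma(S)$. The algorithm will select agent $i$ in round $\tau(K-i)$.

**Algorithm 1:** `Spheres`$(n,k)$

1. For $e=1,\dots,N$, query $[n]\setminus A_e$ in the first round of epoch $e$, and idle in its other rounds. If the first round returns an id $y\notin A_e$, appoint $y$ the guard and go to step 2 at once. On any other feedback different from $\perp$, or if the list ends, start the grim trigger.
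2. Let $V_1,\dots,V_d,F$ be the box of $A_e$, of level $\ell$. For each $j\le d$ and $0\le b<\ell$, run a guarded test on $\{x\in V_j:\text{bit } b\text{ of }x\text{ is }1\}$. Let $\hat x_j$ be $\min V_j$ plus the binary number spelled by the $\ell$ answers. Put $\hat S=F\cup\{\hat x_1,\dots,\hat x_d\}$.
3. Run a guarded test on $[n]\setminus\hat S$. If it is positive, or if $\hat S$ is not a set of index $e$, start the grim trigger.
4. In each later round $t$, query $\{x\}$ if $t=\tau(\hat S+y-x)$ for some $x\in\hat S$, and query $\{y\}$ otherwise.

Steps 2 and 3 fit in epoch $e$. The agent $x$ in step 4 is unique by Lemma 4.

**Theorem 3.2.** *For direct revealing, there is an EPE with maximum revealing time $n$ if $k=2$, at most $n\,2^{O(\sqrt{\log n})}$ if $k=3$, and $O\big(n^2\binom n{k-4}\big)$ if $k\ge4$. The implied constants are absolute.*

*Proof.* The case $k=2$ was treated above. Let $k\ge3$ and use `Spheres`.

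*Honest executions.* The sets $K-x$, for $x\in K$, are pairwise adjacent, so they have distinct indices. Let $e=\gamma(K-y)$ be the smallest. All rounds before epoch $e$ are collisions. Moreover $y\notin A_e$, since otherwise all $k$ indices would be at most $e$. So $y$ is selected in round $\tau(K-y)$.

By Lemma 4, step 2 finds $\hat S=K-y$, and step 3 passes. Every other $x\in K$ is selected in round $\tau(K-x)$, which lies in a later epoch.

*Deviations.* Let $i$ use any strategy, and put $S=K-i$. It suffices to show that every query before round $\tau(S)$ contains an agent of $S$.

This holds for idle rounds, and for the other queries of step 1 by the definition of $\gamma(S)$. Consequently, a guard $y$ appointed before round $\tau(S)$ belongs to $S$, which covers steps 2 and 3. If step 3 passes, then $S-y\subseteq\hat S$, because $i$ cannot turn a positive test into a negative one. So the $k$-set $\hat S+y$ equals $S+j$ for some agent $j$. Every query of step 4 is a singleton from $S+j$, and it is $\{j\}$ only in round $\tau(S)$.

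*Time.* The total length of the epochs is at most
$$\sum_{\ell:\,2^\ell<n}\Big(\frac{2n}{2^\ell}\Big)^{d-1}\binom n{r-d}\,2^{\ell+O(\sqrt\ell+1)}\,(d\ell+2).$$
For $k=3$ we have $d=r=2$, and the sum is at most $n\,2^{O(\sqrt{\log n})}$. For $k\ge4$ we have $d=3$. The sum is then at most $n^2\binom n{k-4}\sum_{\ell\ge0}2^{-\ell+O(\sqrt\ell+1)}$, and this series converges. $\square$

Theorems 3.1 and 3.2 match for every fixed $k\ge4$. They are within a factor $O(k^5)$ of each other throughout $4\le k\le n/2$.

## 4 Direct revealing with unknown size $k$

The mere possibility of one more active agent removes the savings of Section 3.2. The exhaustive query order of `BB_GR` then becomes optimal, up to a factor depending on $k$.

**Theorem 4.1.** *Let $2\le k<k'\le n$. On configurations of size $k$, every universal EPE for direct revealing has maximum revealing time at least $\frac2{k^2(k+1)}\binom n{k-1}$. There is a universal EPE with time at most $\sum_{x=1}^{k-1}\binom nx$ on every size $k\le k'$.*

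*Proof.* Let $T$ be the maximum revealing time on size $k$. The silent sets do not depend on the size. Take any $(k+1)$-set $K'$. By Lemma 1, applied to a $k$-subset of $K'$, some round $t\le T$ has $|K'\cap C_t|\ge k-1$. By Lemma 3, applied to size $k+1$, the first such round has $|C_t|\le k$. Counting as in Theorem 3.1 gives $kT\binom{n-k+1}2\ge\binom n{k+1}$, which is the lower bound.

For the upper bound, ignore the feedback and query the complements of all singletons, then of all pairs, and so on. Agent $i$ can be selected only in a round that omits all of $K-i$. The first such round omits exactly $K-i$, and an honest $i$ is selected in it. $\square$

## 5 Revealing by inference

### 5.1 Lower bound

**Theorem 5.1.** *Whether or not the size is known, every EPE for revealing by inference has maximum revealing time $T\ge(n-k)/2$ on configurations of size $k$.*

*Proof.* We construct sets $[n]=U_0\supseteq U_1\supseteq\cdots$ with $|U_t|\ge n-2t$ and $|U_t\cap C_s|\le k-2$ for all $s\le t$. Every $k$-subset of $U_t$ is then compatible with $\perp^t$.

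Suppose that $|U_{t-1}\cap C_t|\ge k+1$. The $k$-subsets of this intersection are all compatible with $\perp^{t-1}\emptyset$, and they have no common element. In such a configuration nobody is revealed by round $t$, yet any agent could be selected by joining the query of round $t$. This contradicts the equilibrium. So $|U_{t-1}\cap C_t|\le k$, and deleting at most two agents gives $U_t$.

If $|U_T|\ge k+1$, the valid history $\perp^T$ reveals nobody. Hence $n-2T\le k$. $\square$

### 5.2 Equilibrium algorithm

One could silence the agents one after another until somebody is selected, and then find the others by guarded tests. To keep an impatient agent from being selected meanwhile, each of the $n$ steps would be followed by a pause of order $\log n$. The algorithm `Sweeps` avoids this factor by interleaving many such processes.

Let $k$ be the known size or the known upper bound on it, and let $n\ge k+2$. Set aside the agents $\alpha=n-2$ and $\beta=n-1$. Partition the set $V$ of the other agents into intervals, called *groups*, with between $k$ and $2k-1$ agents each. Put
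$$L=2k\lceil\log n\rceil,\qquad M=2^{2k^2},\qquad G=2^{2k}(L+kM+1).$$

**The silent sets.** The following procedure lists silent sets in *phases*. Every phase is followed by $G$ idle rounds. The arguments $P$ and $B$ are disjoint unions of groups, and $P$ is called the *base*.

**Algorithm 2:** `Sweep`$(m,P,B)$

1. If $m=1$, list $P\cup B$ as a one-round phase and return.
2. *Single phase.* List $P+a$ for each $a\in B$.
3. Split $B$ into *blocks* $B_1,\dots,B_G$, possibly empty. They are unions of groups, and their numbers of groups differ by at most one.
4. *Prefix phase.* For $j=1,\dots,\max_u|B_u|$, and within that for $u=1,\dots,G$, list $P$ together with the $j$ smallest agents of $B_u$. If $|B_u|<j$, list $\emptyset$ instead.
5. For $u=1,\dots,G$, call `Sweep`$(m-1,\ P\cup B_1\cup\dots\cup B_{u-1},\ B_u)$.

The whole list is `Sweep`$(k,\emptyset,V)$ followed by a *final round* with silent set $V+\alpha$. The last phase of every call is $P\cup B$, so every base is empty or an earlier silent set.

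The *pivot* of a round is the agent $a$ in step 2, the $j$-th agent of $B_u$ in step 4, and $\alpha$ in the final round. Other rounds have no pivot. Removing the pivot from a silent set leaves $\emptyset$ or an earlier silent set.

`Sweeps` queries the complements of the listed sets as long as the feedback is $\perp$. If round $t$ returns an id $y$, it runs `Identify`$(t,y)$ with guard $y$. It starts the grim trigger when `Identify` ends, when the list ends, on feedback $\emptyset$, or as soon as the history is invalid.

**Slow tests.** An agent is *undecided* if it belongs to some, but not all, compatible configurations. To *settle* a set $W$, repeat the following *slow test* while $W$ contains an undecided agent:

- Choose an undecided $x\in W$ that belongs to the largest number of compatible configurations, and run a guarded test on $\{x\}$.
- If the test is positive, idle for as many rounds as the longest remainder of `Identify` after a negative answer.

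The choice of tests does not depend on the waits, so the waits are defined by backward recursion.

**Algorithm 3:** `Identify`$(t,y)$

1. If round $t$ has a pivot in $V$, settle the pivot's group.
2. Call a group *free* if it lies in $C_t$ and does not contain the pivot. Place the free groups at the leaves of a balanced binary tree, each node standing for the union of its leaves. Run guarded tests on the root and on the children of every positive node. Pad this step with idle rounds to length $L$.
3. Idle for $pM$ rounds, where $p$ is the number of positive leaves.
4. Settle the union of the positive leaves.

**Theorem 5.2.** *For every fixed $k$, `Sweeps` is an EPE for revealing by inference, with maximum revealing time at most $3kn+O_k(\log^kn)$. This also holds when $k$ is only an upper bound on the size.*

## 6 Analysis of Algorithm `Sweeps` – Proof of Theorem 5.2

We use only that the configurations are all sets of size $k$, or all sets of sizes $2,\dots,k$. Fix a configuration $K$ and write $t=t(K)$.

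**Lemma 5.** *The round $t$ exists, and $K\setminus C_t$ is a single agent $y$. If round $t$ has a pivot, every configuration compatible with $\perp^{t-1}y$ contains it. Each of $\alpha,\beta$ that belongs to $K$ is either $y$ or the pivot.*

*Proof.* We first prove the following by induction on $m$. Consider a call `Sweep`$(m,P,B)$ and a set $X\subseteq P\cup B$ with $1\le|X\cap B|\le m$. Then $P$, or some set listed by the call before the first one containing $X$, misses at most one agent of $X$.

For $m=1$, take $P$. Let $m\ge2$. If the first set containing $X$ occurs in the single or the prefix phase, remove its pivot. Otherwise $X$ meets at least two blocks; let $B_u$ be the last of them. The first set containing $X$ occurs in the $u$-th recursive call, and $1\le|X\cap B_u|\le m-1$. The base of that call was listed by the previous call, so induction applies.

If $K\subseteq V$, then $t$ exists because $V$ is listed. The claim and $|K|\ge2$ give $K\not\subseteq C_t$. If $K$ contains exactly one of $\alpha,\beta$, then $t$ precedes the final round and that agent is $y$. If $K$ contains both, then $t$ is the final round, $y=\beta$, and $\alpha$ is the pivot.

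Finally, if a compatible $K'$ misses the pivot $a$, then $\emptyset\ne K'-y\subseteq C_t-a$. As $C_t-a$ is an earlier silent set, this contradicts $t(K')=t$. $\square$

**Lemma 6.** *The family of configurations compatible with $\perp^{t-1}y$ is invariant under the permutations of any free group $Z$. Consequently, no agent of $Z$ is inferred during steps 1–3 of `Identify`, whatever the answers.*

*Proof.* A configuration $K'$ is compatible exactly when $K'\setminus C_t=\{y\}$ and no set $K'-x$ lies in an earlier silent set. As $C_t$ is invariant, it suffices to show that the family of all subsets of earlier silent sets is invariant.

A completed single phase is invariant as a collection of sets. The maximal sets of a completed prefix phase are unions of groups, and so is the set of an earlier one-round phase.

It remains to consider the earlier rounds of the phase containing $t$. Let $P$ be its base. If $Z\subseteq P$, each of their sets is invariant. Otherwise this is a prefix phase, and $Z$ precedes the pivot $a$ in its block. The earlier sets from this block lie in $C_t-a$, which is one of them and contains $Z$. The sets from other blocks avoid $Z$. This proves invariance.

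Every test in steps 1 and 2 contains $Z$ or avoids it, so invariance persists. A compatible configuration has at most $k$ agents, including $y\notin Z$, so it misses some agent of $Z$. By invariance, each agent of $Z$ is missed by some compatible configuration, unless the history is invalid. $\square$

**Lemma 7.** *Suppose that $t<t'<t+G$ and $K-x\subseteq C_{t'}$ for some $x\in K$. Then $x$ is the pivot of round $t$, and the history $\perp^{t'-1}x$ is invalid.*

*Proof.* Since $C_{t'}\ne\emptyset$, rounds $t$ and $t'$ belong to the same single or prefix phase. Let $P$ be its base. Rounds of a prefix phase that are fewer than $G$ apart use different blocks, so in both cases $C_t\cap C_{t'}=P$.

The pivot $a$ of round $t$ belongs to $K$ by Lemma 5, and it does not belong to $C_{t'}$. Hence $x=a$, and $K-a-y\subseteq P$. Now $K-y\subseteq P+a$, so by the minimality of $t$ the phase is the single phase. Thus $C_t=P+a$ and $C_{t'}=P+y$.

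A configuration compatible with $\perp^{t'-1}a$ would lie in $P+y+a$. It would then produce no collision in round $t$. $\square$

**Lemma 8.** *`Identify` lasts at most $G$ rounds, and its step 4 at most $M$. Moreover, $T_i(K)\le t+G\le3kn+O_k(\log^kn)$ for all $i\in K$.*

*Proof.* On a valid history we have $p\le k-1$, so step 2 needs at most $L$ tests. If at most $\lambda$ rounds follow a slow test, not counting its wait, then the test, its wait and the remainder take at most $2\lambda+1$ rounds. Step 4 has fewer than $2k^2$ slow tests, and step 1 fewer than $2k$. This gives the bounds $M$ and $G$.

The set $C_t\cap V$ is covered by the free groups and the pivot's group, and $\alpha\in C_t$ only if $\alpha$ is the pivot. So an honest run of `Identify` determines $K$.

In a call of `Sweep`, every block has at most $2|B|/G+2k$ agents. Excluding recursion, the call therefore takes $3|B|+O(kG)$ rounds. At depth $h<k$ there are $G^h$ calls, with disjoint sets $B$. The list thus has length at most $3kn+O(kG^k)$, and $G=O_k(\log n)$. $\square$

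**Lemma 9.** *`Sweeps` is an EPE.*

*Proof.* Suppose that $i\in K$ deviates and is revealed in a round $\sigma<T_i(K)$. Call $i$ *early* if it is $y$ or the pivot of round $t$. By Lemma 5, an early agent has $T_i(K)\le t$.

*The history up to round $\sigma$ is not $\perp^\sigma$.* Otherwise $\perp^\sigma$ is valid, so $\sigma$ precedes the final round. All configurations containing $\alpha$ and $\beta$ are then compatible, which forces $i\in\{\alpha,\beta\}$. So $i$ is early and $\sigma<t$. But then the honest execution also begins with $\perp^\sigma$ and reveals $i$ by round $\sigma$, a contradiction.

*The first non-collision is the honest one.* Let it occur in round $t'\le\sigma$. If its feedback is $\emptyset$ or $i$, put $x=i$. Then $K-x\subseteq C_{t'}$.

Otherwise the feedback is an honest agent $x$, and $K-i-x\subseteq C_{t'}$. Since $x$ is present in all later rounds, $i$ must be revealed by inference. So $\perp^{t'-1}x$ is compatible with a configuration containing $i$. Hence $i\in C_{t'}$, and again $K-x\subseteq C_{t'}$.

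In both cases $t\le t'\le\sigma<T_i(K)\le t+G$. In particular, $i$ is not early. If $t'>t$, Lemma 7 shows that $x$ is the pivot, so $x\ne i$, and that $\perp^{t'-1}x$ is invalid. This is a contradiction. So $t'=t$, and the feedback is $y$.

*A false answer does not help.* Both executions now run `Identify`$(t,y)$ with an honest guard. Agent $i$ lies in the pivot's group or in a free group. The deviating history up to round $\sigma$ is compatible with a configuration containing $i$. So every test in it whose set meets $K-y$ is positive.

The two histories differ by round $\sigma$. Their first difference is therefore a test that is negative in the honest execution and positive in the deviating one. Just before this test, $K$ is compatible and $i$ is undecided.

*Case 1: it is a slow test on an agent $x\in W$.* If $i\in W$, then $x$ belongs to at least as many compatible configurations as $i$ does. Since $K$ contains $i$ but not $x$, some compatible configuration contains $x$ but not $i$. So the positive answer does not reveal $i$.

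If $i\notin W$, we are in step 1, because in step 4 the set $W$ contains every undecided agent. Then $i$ lies in a free group, and the answer does not reveal it by Lemma 6.

In either situation, the wait that follows gives no information and lasts until the honest run of `Identify` has ended. This contradicts $\sigma<T_i(K)$.

*Case 2: it is a test of step 2.* The pivot's group has been settled, so $i$ lies in a free group. By Lemma 6, round $\sigma$ comes after step 3 of the deviating execution.

Let $p$ be the number of positive leaves in the honest execution. All of them are positive in the deviating one. By validity, the falsely positive node has a further positive leaf below it. So step 3 of the deviating execution lasts at least $(p+1)M$ rounds, during which the honest execution completes steps 3 and 4. This again contradicts $\sigma<T_i(K)$. $\square$

Theorem 5.2 follows from Lemmas 8 and 9.

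## 7 Discussion and further directions

For fixed sizes, the bounds in Table 1 are tight up to constants except for direct revealing with $k=3$. There we determine the exponent, but a gap remains between $n\log n$ and $n\,2^{O(\sqrt{\log n})}$. Under inference, our upper bound is designed for fixed $k$, and the right dependence on growing $k$ is open.

All our bounds concern deterministic algorithms and exact equilibria. It would be interesting to know what survives if agents ignore gains of a constant number of rounds. One may also consider partial leaks, in which an agent learns only some of the other active ids, and ask how many can leak before logarithmic revealing time is lost.
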